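# TeleSafe: Offline Safe Reinforcement Learning with Many Safety Costs at the Sample Cost of One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline safe reinforcement learning (RL) usually models each safety rule with its own critic. For nonlinear critics, existing guarantees at the optimal rate in the accuracy either grow linearly with the number $K$ of objectives or pay for a further function class that combines the critics. We show that neither price is necessary. If each critic class is Bellman complete for its own cost and the data cover a single comparator policy, the minimax sample complexity is $\tilde\Theta(H^2Cd/\epsilon^2)$. Here $H$ is the effective horizon, $C$ the concentrability, $d$ the log-size of one critic class, and $\epsilon$ the normalized accuracy. The number of objectives enters only through logarithms. Our method, TeleSafe, needs no actor class, density-ratio class, or Slater condition, and its safety certificate is valid without any coverage. A second variant accesses the critic classes only through least-squares regression and keeps both the $\epsilon^{-2}$ rate and the polylogarithmic dependence on $K$. To our knowledge, that guarantee is new even without constraints.

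## I. Introduction

A vehicle, a power grid, or a building controller has to obey many rules at once. Trial and error is rarely acceptable in such systems, so the controller must be learned from logs. A common design fits one critic per rule and trains a policy against all of them.

Yang et al. [1] formulate this problem with ranked safety budgets and ask how much data it takes. Their bound for LexiSafe-MC is proportional to $Kd/\epsilon^2$ and assumes that the data cover every policy considered. If that dependence were real, each new rule would need as much data as the first.

The factor $K$ is hard to remove because of the actor. Evaluating a fixed policy on $K$ costs needs only a union bound. A good policy, however, combines many critics and is far more complex than any one of them. An algorithm that reuses its data pays for this complexity. An algorithm that fits accurate critics on new data in each of $\epsilon^{-2}$ primal-dual rounds uses $\epsilon^{-4}$ samples. This leads to our question: *can a whole hierarchy of safety budgets be learned offline from the amount of data needed for one objective?*

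**Contributions.** The answer is yes, up to logarithms. The main idea is that accurate critics are never needed during training. A random difference of two regressions gives a nearly unbiased estimate of the entire Bellman residual function, and it uses only logarithmically many samples on average.

1. TeleSafe-EW, based on exponential weights, competes with every covered policy using $\tilde O(H^2Cd/\epsilon^2)$ samples (Theorem 3 and Corollary 1). Its safety certificate requires no coverage (Theorem 1).
2. TeleSafe-LS gives the same guarantees with polynomially many least-squares calls and $\tilde O(H^2C^2Ad^{3/2}/\epsilon^2)$ samples, where $A$ is the number of actions.
3. The first bound is optimal up to logarithms, jointly in $H$, $C$, $d$, and $\epsilon$ (Theorem 4).

**Table I.** Methods for nonlinear critics. Only the indicated dependence of the sample complexity is shown.

| Method | Constraints | Coverage | Additional requirements | Samples |
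|---|---|---|---|---|
| LexiSafe-MC [1], as stated | yes | all policies | actor network | $Kd/\epsilon^2$ |
| Le et al. [2] | yes | all policies | one class for all weighted sums of costs | size of that class $/\epsilon^2$ |
| PDCA [3] | yes | one policy | actor and ratio classes, Slater condition, policy oracle | sizes of all classes $/\epsilon^2$ |
| PSPI [4] | no | one policy | minimax oracle | $\epsilon^{-5}$ |
| ATAC [5] | no | one policy | actor class, minimax and policy oracles | $\epsilon^{-3}$ |
| **TeleSafe-EW** | yes | one policy | enumeration of critics | $d/\epsilon^2$ |
| **TeleSafe-LS** | yes | one policy | least-squares oracle | $d^{3/2}/\epsilon^2$ |

## II. Related Work

**Offline safe RL.** The $\epsilon^{-2}$ rate under partial coverage is known for tabular [7] and linear [8] constrained MDPs. For general classes, Le et al. [2] run fitted Q-iteration on weighted sums of costs. With unrelated nonlinear critics, the class needed for these sums can have dimension of order $Kd$. Hong et al. [3] avoid Bellman completeness but assume actor and density-ratio classes, so their assumptions and ours are incomparable. We take the problem from [1] and use none of its results. That paper assumes realizability and concentrability, which in general do not suffice for learning from independent transitions [13]. We therefore add completeness.

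**Pessimism.** Xie et al. [4] obtain the $\epsilon^{-2}$ rate without constraints by searching a version space. Implementable relatives use minimax or no-regret policy oracles, and they either lose the rate [4], [5] or add a ratio class [6]. Our Lagrangian is that of [10], [11]. Splitting its analysis among an actor, a critic, and an occupancy player follows work on linear MDPs [8], [9], and regularizing the ratio follows [12]. Here the ratio is learned by gradient descent over all bounded functions.

**Debiasing and perturbed leaders.** Randomized telescoping comes from simulation [15], [16] and has been used in convex optimization [17] and robust Q-learning [18]. We apply it to regression over an arbitrary class. Our least-squares variant builds on Gaussian smoothing [19], perturbations made from sampled contexts [20], and the softmax calculation of [22]. A related online problem with an unknown context distribution is studied in [21].

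## III. Preliminaries and Problem Formulation

**Offline safe RL.** Consider an MDP with a measurable state space, $A\ge2$ actions, kernel $P$, initial distribution $\rho_0$, and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The safety costs $c_1,\dots,c_{K-1}$ are listed by priority and have budgets $\kappa_j\in[0,1]$. The reward is written as a last cost $c_K=1-r$, with $\kappa_K=0$. All costs lie in $[0,1]$.

Policies are stationary and may be randomized. Let $\rho^\pi$ be the normalized discounted state-action occupancy, $J_j(\pi)=\mathbb E_{\rho^\pi}c_j$, and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The operator
$$(\mathcal T_j^\pi f)(s,a)=(1-\gamma)c_j(s,a)+\gamma\,\mathbb E[f(s',\pi)\mid s,a]$$
has fixed point $Q_j^\pi$, and $J_j(\pi)=\mathbb E_{\rho_0}Q_j^\pi(s_0,\pi)$. Values lie in $[0,1]$. For the unnormalized scale of [1], replace $\epsilon$ by $\epsilon/H$.

The data are $N$ independent samples $z=(s_0,s,a,\tilde c,s')$. Here $s_0\sim\rho_0$, $(s,a)$ has an unknown law $\mu$, $s'\sim P(\cdot|s,a)$, and $\tilde c\in[0,1]^K$ has conditional mean $c(s,a)$. For functions of $(s,a)$, the norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mu)$. For $C\ge1$, the *covered* policies are
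$$\Pi_C=\{\pi:\rho^\pi\le C\mu\}.$$
Comparison with $\Pi_C$ takes the place of the behavior-proximity constraint in [1].

**Lexicographic order.** Let $k(\pi)$ be the first safety level whose budget $\pi$ exceeds. Put $k(\pi)=K$ if there is none.

**Definition 1.** A policy $\hat\pi$ is an *$(\epsilon,C)$-solution* if, for every $\pi\in\Pi_C$ and $k=k(\pi)$,
$$J_j(\hat\pi)\le\kappa_j+\epsilon\quad(j<k),\qquad J_k(\hat\pi)\le J_k(\pi)+\epsilon.$$

If an optimal safe policy is covered, this says that all budgets are met and the reward is optimal, each within $\epsilon$. If the budgets conflict, it requires the longest prefix that a covered policy can meet and the least cost at the next level, again within $\epsilon$.

**Critics.** Each cost has a finite class $\mathcal F_j$ of $[0,1]$-valued functions with $\log|\mathcal F_j|\le d$. For a network stored at fixed precision, $d$ is proportional to its parameter count.

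**Assumption 1.** There is $\zeta\ge0$ such that, for every $j$ and $\pi$:

- (a) some $f\in\mathcal F_j$ has $\|f-Q_j^\pi\|_\infty\le\zeta$;
- (b) for every $f\in\mathcal F_j$, some $g\in\mathcal F_j$ has $\|g-\mathcal T_j^\pi f\|\le\zeta$.

These are the usual realizability and completeness conditions, imposed on each cost separately. We use them only for policies that the algorithm constructs. No class has to contain a sum of critics for different costs. Write
$$\mathcal E=\{(j,f):f\in\mathcal F_j\},\qquad D=2+d+\log K+\log A .$$

**The Lagrangian.** Fix a budget vector $b\in[0,1]^K$ and let $v_b(\pi)=\max_j(J_j(\pi)-b_j)$. For a weight function $0\le w\le C$ and $e=(j,f)\in\mathcal E$, define
$$\ell(\pi,w,e;z)=(1-\gamma)\big(f(s_0,\pi)-b_j\big)+w(s,a)\big((1-\gamma)\tilde c_j+\gamma f(s',\pi)-f(s,a)\big).\tag{1}$$
Then $|\ell|\le1+w(s,a)\le2C$. Its expectation has two useful forms:
$$L(\pi,w,e)=(1-\gamma)\big(\mathbb E_{\rho_0}f(s_0,\pi)-b_j\big)+\langle w,\mathcal T_j^\pi f-f\rangle,\tag{2}$$
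$$L(\pi,w,e)=\int f(s,\pi)\,d\nu_w+\langle w,(1-\gamma)c_j-f\rangle-(1-\gamma)b_j.\tag{3}$$
Here $\nu_w=(1-\gamma)\rho_0+\gamma\,\mathbb E_\mu[w(s,a)P(\cdot|s,a)]$ is a nonnegative measure of mass at most $1+\|w\|$.

For $\pi^*\in\Pi_C$, let $w^*=d\rho^{\pi^*}/d\mu$. Then $\nu_{w^*}$ is the state marginal of $\rho^{\pi^*}$, so
$$L(\pi^*,w^*,e)=(1-\gamma)(J_j(\pi^*)-b_j),\qquad\|w^*\|^2\le C.\tag{4}$$

## IV. Proposed Method

We first minimize $v_b$ for a fixed $b$. Section IV-B handles the hierarchy. Given $u\in(0,1]$ and $\delta\in(0,1)$, set
$$\alpha=u/C,\qquad\Lambda=\lceil\log_2(CD/u^2)\rceil,\qquad R=\lceil\log_2(2/\delta)\rceil,$$
$$T=\Big\lceil\frac{CD\Lambda}{u^2}\Big\rceil\ \text{ for EW},\qquad T=\Big\lceil\frac{CD\Lambda+C^2AD^{3/2}}{u^2}\Big\rceil\ \text{ for LS}.$$
The step sizes are constant: $\eta_\pi=\sqrt{8\log A/T}$ and $\eta_w=C/(uT)$. A *fresh* sample is an unused entry of the dataset.

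**Algorithm 1: TeleSafe, fixed budgets**

Perform $R$ independent runs of Phases 1 and 2, then certify.

*Phase 1: weight learning.* Set $w_1=0$. For $t=1,\dots,T$:

1. Set $\pi_t(a|s)\propto\exp\big(-\eta_\pi\sum_{i<t}f_i(s,a)\big)$.
2. Draw $e_t=(j_t,f_t)$ from the critic selector.
3. Take a fresh $z_t$ and give the selector $\ell_t(\cdot)=\ell(\pi_t,w_t,\cdot\,;z_t)$.
4. Compute $G_t$ by telescoped regression for $(\pi_t,e_t)$.
5. Set $w_{t+1}=\mathrm{clip}_{[0,C]}\big(w_t-\eta_w(G_t+2\alpha w_t)\big)$ pointwise.

*Phase 2: policy extraction.* Let $\bar w=\frac1T\sum_tw_t$. Restart the actor and selector, and repeat steps 1–3 for $T$ rounds with the weight frozen at $\bar w$. Let $\hat\pi$ be the statewise average of the policies of this phase.

*Certification.* Take $n=\lceil Cu^{-2}\log(4R|\mathcal E|/\delta)\rceil$ fresh samples. For each run, compute a number $\hat U$ that is below
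$$\max_{e}\frac1n\sum_{i=1}^n\Big[\ell(\hat\pi,\bar w,e;z_i)+\frac\alpha4\bar w(s_i,a_i)^2\Big]$$
by an amount in $[0,u]$. Set $U=H(\hat U+75u)$. Output the pair $(\hat\pi,U)$ with the smallest $U$.

The functions $\pi_t$ and $w_t$ are evaluated at a point by replaying their updates there.

**Telescoped regression.** Given $\pi$ and $e=(j,f)$, choose $i\in\{1,\dots,\Lambda\}$ with probability $2^{-i}$. With the remaining probability, return $G=0$. Take $2^i$ fresh samples, with labels $(1-\gamma)\tilde c_j+\gamma f(s',\pi)$. For $1\le k\le i$, let $g_k$ denote the least-squares fit in $\mathcal F_j$ to the first $2^k$ of them, and let $g_0=f$. Return
$$G=2^i(g_i-g_{i-1}).$$
This takes at most two regressions. If a run would spend more than $100\Lambda T$ samples on step 4, it uses $G_t=0$ from then on.

**Critic selection.** Let $S_t=\sum_{i\le t}\ell_i$. TeleSafe-EW draws $e_t$ with probability proportional to $\exp(\alpha S_{t-1}(e)/16)$.

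TeleSafe-LS uses a perturbed leader. Let $m=2A+3$ and
$$\phi_e(z)=\big(f(s_0,\cdot),\,f(s',\cdot),\,f(s,a),\,\tilde c_j,\,b_j\big)\in[0,1]^m .$$
At the start of each phase, set aside $T$ fresh *anchors* $\tilde z_i$, and let
$$x_e=T^{-1/2}\big(\phi_e(\tilde z_1),\dots,\phi_e(\tilde z_T)\big)\in\mathbb R^{mT}.$$
With $\sigma=C^2(D+\sqrt{mD})/u$ and a new standard Gaussian vector $\xi_t$, choose
$$e_t\in\arg\max_e\big\{S_{t-1}(e)+\sigma\,\xi_t^\top x_e-\mathrm{pen}_t(e)\big\}.\tag{5}$$

The penalty makes (5) a regression problem. For fixed $j$, the first two terms equal a constant plus $\sum_{i=1}^M\lambda_if(s_i,a_i)$. The $M\le2mT$ points come from the anchors and from $z_1,\dots,z_{t-1}$, and do not depend on $\xi_t$. Set
$$\mathrm{pen}_t(j,f)=\frac1{2M}\sum_{i=1}^Mf(s_i,a_i)^2\in[0,\tfrac12].$$
Maximizing over $f\in\mathcal F_j$ is then exactly least squares with labels $M\lambda_i$, so (5) takes $K$ regressions. The same device, with labels multiplied by $1/u$, computes $\hat U$.

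### A. Theoretical Analysis

Throughout this subsection, Assumption 1 holds with $\zeta\le u/\sqrt C$, and $O(\cdot)$ hides only universal constants. We write $\mathbb E_t$ for expectation given the past. For an adapted square-integrable sequence $X_t$ and $\eta>0$, each of the following holds with probability at least $1-\delta'$:
$$\sum_t(X_t-\mathbb E_tX_t)\le\eta\sum_t\mathbb E_tX_t^2+\frac{\log(1/\delta')}\eta\qquad\text{if }|X_t|\le1/\eta,\tag{6}$$
$$\sum_t(X_t-\mathbb E_tX_t)\le\eta\sum_t\mathrm{Var}_t(X_t)+\frac1{\eta\delta'}.\tag{7}$$
The first follows from $\exp(x)\le1+x+x^2$ for $|x|\le1$ and Markov's inequality. The second is the Dubins–Savage inequality [23].

The exponential-weights bound [24, Theorem 2.2] gives, in either phase and for every $s$ and $\pi$,
$$\frac1T\sum_t\big(f_t(s,\pi_t)-f_t(s,\pi)\big)\le\sqrt{\frac{\log A}{2T}}\le\frac u{\sqrt C}.\tag{8}$$

**Safety violation bound.** For the output of a run, let $\Gamma=\max_eL(\hat\pi,\bar w,e)$.

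**Theorem 1.** For every $\mu$, with probability at least $1-\delta/2$, all runs satisfy
$$v_b(\hat\pi)\le U\le H\Big(\Gamma+\frac{3\alpha}8\|\bar w\|^2+140u\Big).$$

*Proof.* Condition on the runs. The variable $X=\ell(\hat\pi,\bar w,e;z)+\frac\alpha4\bar w^2$ satisfies $|X|\le1+2\bar w\le3C$ and $\mathbb EX^2\le2+8\|\bar w\|^2$. Apply (6) to $\pm X$ with $\eta=\alpha/64$, and take a union bound over runs and $e$. Every empirical mean is then within $\frac\alpha8\|\bar w\|^2+65u$ of its expectation. Hence
$$\Gamma+\frac\alpha8\|\bar w\|^2-66u\le\hat U\le\Gamma+\frac{3\alpha}8\|\bar w\|^2+65u,$$
which gives the upper bound on $U$.

For each $j$, choose $f\in\mathcal F_j$ with $\|f-Q_j^{\hat\pi}\|_\infty\le\zeta$. Its Bellman residual is at most $2\zeta$ everywhere. By (2),
$$(1-\gamma)(J_j(\hat\pi)-b_j)\le\Gamma+\zeta+2\zeta\|\bar w\|\le\Gamma+\frac\alpha8\|\bar w\|^2+9u\le\hat U+75u.$$
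The middle step uses $\zeta\le u$ and $8\zeta^2/\alpha\le8u$. ∎

The proof uses neither coverage nor completeness. Poor coverage can make the certificate large, but it does not make it invalid.

**Performance suboptimality bound.** We next show that the certificate is small whenever a good policy is covered. The first lemma is the source of the sample saving.

**Lemma 1.** Fix $\pi$ and $e=(j,f)$, and let $\Delta=\mathcal T_j^\pi f-f$. Telescoped regression uses $\Lambda$ samples in expectation, and
$$\|\mathbb EG-\Delta\|^2=O(\alpha u),\qquad\mathbb E\|G\|^2=O(D\Lambda).$$

*Proof.* Let $g^*=\mathcal T_j^\pi f$ and let $y$ be the label. For $g\in\mathcal F_j$, the variable $X=(g-y)^2-(g^*-y)^2$ has $|X|\le1$, $\mathbb EX=\|g-g^*\|^2$, and $\mathbb EX^2\le4\mathbb EX$. Apply (6) to $\pm X$ with $\eta=1/8$ and take a union bound over $g$. Comparing $g_i$ with the function from Assumption 1(b) gives, with probability at least $1-\delta'$,
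$$\|g_i-g^*\|^2\le3\zeta^2+32\cdot2^{-i}\log(2|\mathcal F_j|/\delta').$$
We have $\zeta^2\le u^2/C\le2D\,2^{-\Lambda}$. Integrating the tail therefore gives
$$\mathbb E\|g_i-g^*\|^2=O(D2^{-i}),\qquad0\le i\le\Lambda,$$
where the case $i=0$ holds by boundedness.

The expectation of $G$ telescopes to $\mathbb Eg_\Lambda-f$. The squared bias is thus $O(D2^{-\Lambda})=O(\alpha u)$. Moreover,
$$\mathbb E\|G\|^2=\sum_{i=1}^\Lambda2^i\,\mathbb E\|g_i-g_{i-1}\|^2=O(D\Lambda).$$
The expected sample count is $\sum_i2^{-i}2^i=\Lambda$. ∎

We analyze a run without its sample cap. By Markov's inequality, the cap changes the run with probability at most $0.01$. In either phase, write $W=\frac1T\sum_t\|w_t\|^2$ and $L_t(e)=L(\pi_t,w_t,e)$.

**Lemma 2.** Fix $\pi^*\in\Pi_C$. With probability at least $0.98$, Phase 1 satisfies
$$\frac1T\sum_t\big(L_t(e_t)-L(\pi_t,w^*,e_t)\big)\le-\alpha W+O(u).$$

*Proof.* Put $h_t=w_t-w^*$ and $\Delta_t=\mathcal T_{j_t}^{\pi_t}f_t-f_t$. By (2), the summand is $\langle h_t,\Delta_t\rangle$. Clipping cannot increase the distance to $w^*$. Expanding $\|h_{t+1}\|^2$ and summing gives
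$$\sum_t\langle h_t,G_t+2\alpha w_t\rangle\le\frac C{2\eta_w}+\frac{\eta_w}2\sum_t\|G_t+2\alpha w_t\|^2 .$$
The right side is nonnegative. Its expectation is $O(uT)$ by Lemma 1, since $\alpha w_t\le1$ and $\eta_wD\Lambda\le u$. It is therefore $O(uT)$ with probability at least $0.99$. Using $2\langle h_t,w_t\rangle=\|w_t\|^2+\|h_t\|^2-\|w^*\|^2$ and $\alpha\|w^*\|^2\le u$, we get
$$\sum_t\langle h_t,G_t\rangle\le-\alpha TW-\alpha\sum_t\|h_t\|^2+O(uT).\tag{9}$$

Let $\mathbb E_t$ condition on everything before step 4 of round $t$. The bias bound in Lemma 1 gives
$$\langle h_t,\Delta_t-\mathbb E_tG_t\rangle\le\frac\alpha2\|h_t\|^2+O(u).\tag{10}$$
The martingale difference $\langle h_t,\mathbb E_tG_t-G_t\rangle$ has conditional variance at most $c'D\Lambda\|h_t\|^2$, for a universal $c'$. Apply (7) with $\eta=\alpha/(2c'D\Lambda)$. With probability at least $0.99$,
$$\sum_t\langle h_t,\mathbb E_tG_t-G_t\rangle\le\frac\alpha2\sum_t\|h_t\|^2+O(D\Lambda/\alpha).\tag{11}$$
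Since $D\Lambda/\alpha\le uT$, adding (9), the sum of (10), and (11) proves the lemma. ∎

**Lemma 3.** For either selector and either phase, with probability at least $0.97$,
$$\max_e\frac1T\sum_t\big(L_t(e)-L_t(e_t)\big)\le\frac\alpha4W+O(u).$$

*Proof.* Here $\mathbb E_t$ conditions on the anchors and all earlier rounds. These determine $\pi_t$, $w_t$, and the law $p_t$ of $e_t$. For a distribution $p$ on $\mathcal E$, let $L_t(p)$, $\phi_p$, and $x_p$ denote averages under $p$.

*Step 1: reduction to a potential.* Suppose that $\Psi(S)\ge\max_eS(e)$ and $|\Psi(S)-\Psi(S')|\le\|S-S'\|_\infty$. Define
$$\omega_t=\mathbb E_t\Psi(S_t)-\Psi(S_{t-1})-L_t(p_t),$$
$$X_t^e=[\Psi(S_t)-\Psi(S_{t-1})]-\ell_t(e)+L_t(e)-L_t(e_t).$$
Then $\mathbb E_tX_t^e=\omega_t$. Each of the four terms of $X_t^e$ is bounded by $2C$ and has conditional $L^2$ norm at most $1+\|w_t\|$. So $|X_t^e|\le8C$ and $\mathbb E_t(X_t^e)^2\le32(1+\|w_t\|^2)$.

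Apply (6) with $\eta=\alpha/256$ and a union bound over $e$. Since $\Psi(S_T)\ge S_T(e)$ and $D/\alpha\le uT$, with probability at least $0.99$,
$$\max_e\sum_t\big(L_t(e)-L_t(e_t)\big)\le\Psi(0)+\sum_t\omega_t+\frac\alpha8TW+O(uT).\tag{12}$$

*Step 2: exponential weights.* Take $\beta=\alpha/16$ and $\Psi(S)=\beta^{-1}\log\sum_e\exp(\beta S(e))$. Then $\Psi(0)\le D/\beta=O(uT)$. From $\exp(x)\le1+x+x^2$,
$$\omega_t\le\beta\,\mathbb E_\mu(1+w_t)^2\le\frac\alpha8(1+\|w_t\|^2).$$
Substituting in (12) proves the lemma for EW.

*Step 3: the anchors.* For LS, write $|\cdot|$ for the Euclidean norm. We claim that, with probability at least $0.98$,
$$\mathbb E_z|\phi_e-\phi_{e'}|^2\le2|x_e-x_{e'}|^2+O(mD/T)\quad\text{for all }e,e',\tag{13}$$
$$\mathbb E_z|\phi_p-\phi_q|\le|x_p-x_q|+O\big(\sqrt{mD/T}\big)\quad\text{for all distributions }p,q.\tag{14}$$
For (13), apply (6) to $-|\phi_e-\phi_{e'}|^2\in[-m,0]$ with $\eta=1/(2m)$, and take a union bound over pairs.

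For (14), consider the supremum over $p,q$ of the population mean of $|\phi_p-\phi_q|$ minus its mean over the anchors. This supremum is nonnegative. Vector contraction [25] states that, for a set of arrays $v$ with rows $v_i$ and independent Rademacher signs,
$$\mathbb E\sup_v\sum_i\varepsilon_i|v_i|\le\sqrt2\,\mathbb E\sup_v\sum_{i,k}\varepsilon_{ik}v_{ik}.$$
Take $v_i=\phi_p(\tilde z_i)-\phi_q(\tilde z_i)$. The supremum on the right is attained at a pair of point masses, so its expectation is $O(\sqrt{mTD})$. Symmetrization and Markov's inequality now give (14), because the anchor mean is at most $|x_p-x_q|$.

*Step 4: an auxiliary softmax.* Fix anchors satisfying (13) and (14). Take $\beta=1/(4C)$ and
$$\Psi(S)=\mathbb E_\xi\,\frac1\beta\log\sum_e\exp\big(\beta S(e)+\beta\sigma\,\xi^\top x_e\big).$$
This potential has the properties required in Step 1. Since $|x_e|^2\le m$, we have $\mathbb E\max_e\xi^\top x_e\le\sqrt{2mD}$. Therefore
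$$\Psi(0)\le4CD+\sigma\sqrt{2mD}=O(uT).$$

Let $q_\xi$ be the softmax distribution appearing in $\Psi(S_{t-1})$, and let $q=\mathbb E_\xi q_\xi$. Centering $\ell_t$ and again using $\exp(x)\le1+x+x^2$ gives
$$\mathbb E_t\Psi(S_t)-\Psi(S_{t-1})\le L_t(q)+\frac\beta2\,\mathbb E_\xi\,\mathbb E_{e,e'\sim q_\xi}\mathbb E_{z_t}\big(\ell_t(e)-\ell_t(e')\big)^2,$$
where $e,e'$ are independent given $\xi$.

By (1), $\ell_t(e)=y_t(z_t)^\top\phi_e(z_t)$, where $y_t$ does not depend on $e$ and $|y_t|\le4C$. So (13) bounds the last term, however $\pi_t$ and $w_t$ depend on the anchors. The Jacobian of $\xi\mapsto x_{q_\xi}$ is $\beta\sigma\,\mathrm{Cov}_{q_\xi}(x_e)$. Gaussian integration by parts thus yields
$$\frac{\beta\sigma}2\,\mathbb E_\xi\,\mathbb E_{e,e'\sim q_\xi}|x_e-x_{e'}|^2=\mathbb E_\xi\,\xi^\top x_{q_\xi}\le\sqrt{2mD}.$$
Combining these bounds,
$$\mathbb E_t\Psi(S_t)-\Psi(S_{t-1})\le L_t(q)+O\Big(\frac{C^2\sqrt{mD}}\sigma+\frac{CmD}T\Big)=L_t(q)+O(u).\tag{15}$$

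*Step 5: from the softmax to the actual leader.* For $v\in\mathbb R^{mT}$, let
$$F(v)=\frac1\beta\log\sum_e\exp\big(\beta S_{t-1}(e)+\beta v^\top x_e\big)-\max_e\big\{S_{t-1}(e)+v^\top x_e-\mathrm{pen}_t(e)\big\}.$$
This function is Lipschitz and takes values in $[0,4CD+1]$. For almost every $\xi$, its gradient at $\sigma\xi$ is $x_{q_\xi}$ minus the vector $x_e$ of the leader in (5). A second integration by parts gives
$$|x_q-x_{p_t}|=|\mathbb E\nabla F(\sigma\xi)|=\frac1\sigma\big|\mathbb E[\xi F(\sigma\xi)]\big|\le\frac{4CD+1}\sigma .$$
The last step holds because each unit projection of $\xi$ has mean absolute value at most one. By (14),
$$L_t(q)-L_t(p_t)\le4C\,\mathbb E_z|\phi_q-\phi_{p_t}|=O\Big(\frac{C^2D}\sigma+C\sqrt{\frac{mD}T}\Big)=O(u).$$
Together with (15), this gives $\omega_t\le O(u)$. Now (12) proves the lemma for LS. ∎

All union bounds in these lemmas range over critics or pairs of critics. None ranges over policies or weights.

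**Theorem 2.** There is a universal constant $c_0\ge1$ such that, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$v_b(\hat\pi)\le U\le\inf_{\pi\in\Pi_C}v_b(\pi)+c_0Hu .$$

*Proof.* If $\Pi_C$ is empty, Theorem 1 suffices. Otherwise fix $\pi^*\in\Pi_C$ within $u$ of the infimum, and put $v^*=(1-\gamma)v_b(\pi^*)$. Call a run *good* if its cap is not reached, the bound of Lemma 2 holds, and the bound of Lemma 3 holds in both phases. Each run is good with probability greater than $1/2$. Hence some run is good with probability at least $1-\delta/2$. Consider such a run.

By (3), (4), and (8), Phase 1 satisfies $\frac1T\sum_tL(\pi_t,w^*,e_t)\le v^*+u$. Lemmas 2 and 3, with $W\ge\|\bar w\|^2$, give
$$\max_e\frac1T\sum_tL(\pi_t,w_t,e)\le v^*-\frac{3\alpha}4\|\bar w\|^2+O(u).\tag{16}$$
Since $\nu_{\bar w}=\frac1T\sum_t\nu_{w_t}$, the formula
$$\bar\pi(a|s)=\frac1T\sum_t\frac{d\nu_{w_t}}{d\nu_{\bar w}}(s)\,\pi_t(a|s)$$
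defines a policy outside a $\nu_{\bar w}$-null set, on which we extend it arbitrarily. By (3), the left side of (16) equals $\max_eL(\bar\pi,\bar w,e)$.

The learner cannot compute $\bar\pi$, which depends on $P$, but Phase 2 competes with it. Denote the iterates of that phase by $\pi'_t$ and $e'_t$. By (3) and (8),
$$\frac1T\sum_t\big(L(\pi'_t,\bar w,e'_t)-L(\bar\pi,\bar w,e'_t)\big)\le(1+\|\bar w\|)\frac u{\sqrt C}\le\frac\alpha8\|\bar w\|^2+3u .$$
Because $L$ is affine in $\pi$, Lemma 3 gives
$$\Gamma\le\frac1T\sum_tL(\pi'_t,\bar w,e'_t)+\frac\alpha4\|\bar w\|^2+O(u).$$
Combining the last two displays with (16) yields $\Gamma+\frac{3\alpha}8\|\bar w\|^2\le v^*+O(u)$. On the event of Theorem 1, this run has $U\le v_b(\pi^*)+O(Hu)$. The selected run has a valid certificate that is no larger. ∎

**Sample complexity bound.** It remains to choose $u$ and count samples.

**Theorem 3.** Let $\epsilon\in(0,1]$ and $u=\epsilon/(c_0H)$, and let Assumption 1 hold with $\zeta\le u/\sqrt C$. With probability at least $1-\delta$, Algorithm 1 returns $(\hat\pi,U)$ with
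$$v_b(\hat\pi)\le U\le\inf_{\pi\in\Pi_C}v_b(\pi)+\epsilon .$$
With $D=2+d+\log K+\log A$, the two variants use
$$N_{\rm EW}=O\Big(\frac{H^2CD}{\epsilon^2}\Lambda^2\log\frac2\delta\Big),\qquad N_{\rm LS}=O\Big(\frac{H^2C^2AD^{3/2}}{\epsilon^2}\Lambda^2\log\frac2\delta\Big)$$
samples. TeleSafe-LS makes $O(KRT)$ least-squares calls and polynomially many other operations and critic evaluations.

*Proof.* The guarantee is Theorem 2. Each run uses at most $4T+100\Lambda T$ samples, and certification uses $O(C(D+R)/u^2)$. Each LS round makes at most $K+2$ regressions, and each certificate makes $K$. Evaluating $\pi_t$ or $w_t$ at a point takes $O(AT)$ critic evaluations. ∎

### B. Generalization to Safety Hierarchies

The learner knows neither the optimal reward nor the first level at which the budgets conflict. One binary search handles both.

Start from $b^{(0)}=(1,\dots,1)$. Lower the first coordinate to $\kappa_1$ in steps of at most $\epsilon/2$, then lower the second to $\kappa_2$, and continue through level $K$. This gives a chain $b^{(0)}\ge\dots\ge b^{(B)}=\kappa$ with $B\le K\lceil2/\epsilon\rceil$.

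**Algorithm 2: TeleSafe, ranked budgets**

1. To test an index $i$, run Algorithm 1 on $b^{(i)}$ with accuracy $\epsilon/2$ and failure probability $\delta/B$. Accept if $U\le\epsilon/2$. All tests use the same dataset.
2. Treat $0$ as accepted, with any policy, and $B+1$ as rejected.
3. By bisection, find an accepted $i$ such that $i+1$ is rejected. Output the policy for $i$.

**Corollary 1.** Let Assumption 1 hold with $\zeta\le\epsilon/(2c_0H\sqrt C)$. With probability at least $1-\delta$, Algorithm 2 returns an $(\epsilon,C)$-solution. For $d\ge1$, it uses
$$\tilde O\Big(\frac{H^2Cd}{\epsilon^2}\Big)\ \text{samples with EW},\qquad\tilde O\Big(\frac{H^2C^2Ad^{3/2}}{\epsilon^2}\Big)\ \text{samples with LS},$$
where $\tilde O$ hides factors polylogarithmic in $K,A,H,C,d,1/\epsilon,1/\delta$.

*Proof.* The chain is fixed in advance. By a union bound, Theorem 3 therefore holds for all $B$ tests at once. Take $\pi\in\Pi_C$, let $k=k(\pi)$, and let $i'$ be the last index with $J(\pi)\le b^{(i')}$. Every index up to $i'$ is accepted, so the returned index satisfies $i\ge i'$. Thus, coordinatewise,
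$$J(\hat\pi)\le b^{(i)}+\epsilon/2\le b^{(i')}+\epsilon/2 .$$
By the construction of the chain, $b^{(i')}_j=\kappa_j$ for $j<k$ and $b^{(i')}_k\le J_k(\pi)+\epsilon/2$. The sample counts follow from Theorem 3. ∎

A safety margin removes the violations altogether. Suppose a covered policy meets all safety budgets with margin $\chi\in(0,1]$. Tighten those budgets by $\epsilon\chi/2$ and apply Corollary 1 at accuracy $\epsilon\chi/2$. Mixing that policy's occupancy, with weight $\epsilon/2$, into any safe covered policy gives a covered comparator for the tightened problem. The output then meets every safety budget exactly, and its reward is within $\epsilon$ of the best safe covered policy.

## V. A Matching Lower Bound

The bound for TeleSafe-EW is tight even with one objective and full coverage. The construction hides low-variance states among high-variance ones in a large state space. Hidden partitions were used in [13], and hidden variance underlies the recent horizon lower bound of [14].

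**Theorem 4.** There is a universal $c>0$ with the following property. Let $\gamma\ge1/2$, $C\ge16$, $\epsilon\le1/288$, and $\zeta>0$, and let $I$ be a positive integer. If
$$1\le N\le c\,H^2CI/\epsilon^2,$$
then every learner is more than $\epsilon$-suboptimal, with probability at least $1/5$, on some MDP with $K=1$. That MDP satisfies Assumption 1 for a known class with $\log|\mathcal F_1|\le2I\log(2+1/\zeta)$, and all its policies lie in $\Pi_C$.

*Proof.* Let $p=1-\gamma$ and $\tau=36\epsilon\le1/8$, and choose $\vartheta_1,\dots,\vartheta_I\in\{\pm\tau\}$.

*The MDP.* There are absorbing states $\oplus,\ominus,\odot$ with costs $1,0,\frac12$. All other states have cost $\frac12$. For each $i\le I$ there are a start state $o_i$, a state $y_i$, and a set $X_i$ of $2M$ states, where $M=48N^2$. Each $X_i$ is secretly split into a *slow* half and a *fast* half. The initial state is uniform over the $o_i$.

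There are two actions, and they differ only at the $o_i$. Action 0 leads to $\odot$, and action 1 leads to a uniform slow state of $X_i$. The remaining transitions are as follows.

| From | Continuation | Probability of $\oplus$ or $\ominus$ |
|---|---|---|
| slow state of $X_i$ | uniform slow state of $X_i$, with probability $\gamma$ | $p(\frac12\pm\vartheta_i)$ |
| fast state of $X_i$ | $y_i$, with probability $\gamma/2$ | $\frac{1+p}4\pm p\vartheta_i$ |
| $y_i$ | $y_i$, with probability $\gamma$ | $p(\frac12\pm2\vartheta_i)$ |

*The critics.* Consider the functions $f$ for which $f-\frac12$ equals:

- $\frac12$, $-\frac12$, and $0$ at $\oplus$, $\ominus$, and $\odot$;
- $\theta_i$ on $X_i$ and $2\theta_i$ at $y_i$;
- $0$ at $(o_i,0)$ and $\theta'_i$ at $(o_i,1)$,

where $\theta_i,\theta'_i\in[-\frac14,\frac14]$. For every policy and every split, a Bellman backup preserves this family. It maps $(\theta_i,\theta'_i)$ to $(\gamma(\gamma\theta_i+p\vartheta_i),\gamma\theta_i)$. The family therefore contains all $Q^\pi$, and a parameter grid of spacing at most $\zeta$ gives the required $\mathcal F_1$. At the fixed point, $\theta'_i=\gamma^2\vartheta_i/(1+\gamma)$. So the wrong action at $o_i$ loses at least $\tau/6$.

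*Coverage.* Let $\mu$ have uniform actions. It spreads mass $4/C$ uniformly over the $o_i$, mass $4/C$ uniformly over $\bigcup_iX_i$, and the rest equally over the absorbing states. No policy reaches a fast state or any $y_i$. Any policy has occupancy at most $1/I$ at a start state and at most $1/(IM)$ at a slow state. Each absorbing state-action pair has $\mu$-mass at least $1/12$. Hence every policy is in $\Pi_C$.

*Information.* Draw the signs and splits uniformly. Form *coarse data* by replacing each state of $X_i$ with the symbol $X_i$. The at most $2N$ replaced states are distinct except with probability at most $2N^2/M=1/24$. By symmetry, distinct states carry uniformly random labels. So, up to total variation $1/24$, the full data can be simulated from the coarse data without knowing the signs.

A coarse transition from $X_i$ reaches $\oplus$ or $\ominus$ with probabilities $(1+3p)/8\pm p\vartheta_i$. No other probability in the coarse data depends on the signs. Since $p\tau\le1/16$, flipping $\vartheta_i$ changes this transition by a KL divergence of at most $64p^2\tau^2$. For the whole coarse dataset, the divergence is at most
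$$256Np^2\tau^2/(CI)\le1/8$$
when $c$ is small enough.

By Pinsker's inequality, the learner's expected probability of the wrong action at each $o_i$ is at least $\frac38-\frac1{24}=\frac13$. The average of these probabilities over $i$ lies in $[0,1]$, so it exceeds $1/6$ with probability at least $1/5$. On that event the suboptimality exceeds $\tau/36=\epsilon$. Some fixed choice of signs and splits has at least this failure probability. ∎

Adding zero costs extends the lower bound to every $K$. With $\zeta$ at the level allowed in Corollary 1, $I$ and $d$ differ by a logarithmic factor. The minimax sample complexity is therefore $\tilde\Theta(H^2Cd/\epsilon^2)$.

**Limitations.** The results are theoretical and assume independent transitions. TeleSafe-EW enumerates the critics. TeleSafe-LS assumes exact least squares for arbitrary labels, and its bound exceeds the optimum by a factor of about $CA\sqrt d$. The output is an ensemble of critics and not a single network. As with the nested feasible sets of [1], the guarantee stops at the first budget that cannot be met.

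## VI. Conclusions

With one Bellman-complete critic class per cost, a hierarchy of safety budgets has the same offline sample complexity as a single objective, up to logarithms. Telescoped regression lets each update use fresh data at little cost, so the complexity of the actor and of the density ratio never enters the bound. The $\epsilon^{-2}$ rate also holds when the learner is restricted to least-squares calls. It remains open whether such a learner can attain the optimal dependence on $C$, $A$, and $d$ as well.
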